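\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Channel Selection Bounds for Sparse Multichannel Blind Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In receiver arrays for radar, sonar, and acoustics, one unknown signal reaches many sensors through filters that are long but have few nonzero taps. Deterministic guarantees for this sparse multichannel blind deconvolution (MBD) problem assume that the filters have no common zero. That is a property of the whole array, and it can hold although no two filters are coprime. We ask how many channels must be kept to preserve it. For arbitrary filters of length $M$ the answer is $M$. We show that for $L$-sparse filters with rational taps, or taps in a fixed number field, the answer is bounded in terms of $L$ alone, whatever the filter length, the array size, and the word length. The bound necessarily grows faster than every power of $L$. For real or complex taps no such bound exists once $L\geq 3$, but a number of channels polylogarithmic in $M$ always suffices. For three taps the exact order is $\log M/\log\log M$. Finally, for arbitrary complex taps, boundedly many channels already determine all sparse ambiguities of the array. Consequently, coprime filters are identifiable from $2L^2$ Fourier samples in boundedly many channels and $2L$ in the others, without a coprime pair.
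\end{abstract}

\section{Introduction}
A receiver array observes one unknown signal through several channels, each of which convolves it with an unknown filter. Recovering the signal and the filters from the outputs is the multichannel blind deconvolution (MBD) problem. When the signal is reflected by a few scatterers, as in radar, sonar, or room acoustics, each filter has a large length $M$ but only $L\ll M$ nonzero taps. Every channel that is processed needs its own front end and converter, so one would like to keep as few channels as possible.

The deterministic theory of MBD rests on \emph{coprimeness}: the $z$-transforms of the filters should have no common zero other than $z=0$. This condition allows the cross-relation method of Xu et al.~\cite{xu} to single out the filters. It is also the condition under which finite impulse response (FIR) equalizers can restore the source~\cite{mint}.

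Mulleti, Lee, and Eldar~\cite{mle} combined coprimeness with sparsity. They proved that two coprime $L$-sparse filters are identifiable from $2L^2$ Fourier samples per channel. For a larger array they assume that some pair of channels is coprime, solve the blind problem on that pair, and use $2L$ samples for each remaining channel. A coprime array, however, need not contain a coprime pair, as the filters
\[
(z-1)(z-2),\quad (z-2)(z-3),\quad (z-1)(z-3)
\]
show. This leads to the question of the present paper: \emph{how many channels of a coprime array of $L$-sparse filters must be kept for the selection to remain coprime?} In geometric terms, we ask for the Helly number of the zero sets of sparse polynomials.

Three natural approaches do not answer the question.
\begin{enumerate}
\item Keeping a basis of the span of the filters gives the bound $M$, which makes no use of sparsity.
\item Two generic linear combinations of the channels are coprime, but they use every receiver and are no longer sparse.
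\item Guarantees for random filters~\cite{wangchi,qu} do not cover every array allowed by the deterministic model.
\end{enumerate}

We show that the answer depends on the arithmetic nature of the taps. If the taps are rational, or lie in a fixed number field, then a number of channels that depends only on $L$ is enough. This covers all real and complex fixed-point or floating-point filters, with no restriction on the word length. The number cannot be taken smaller than $L^{(1-o(1))\log_2 L}$.

For arbitrary real taps the corresponding statement is false. With three taps per filter, the number of channels needed has exact order $\log M/\log\log M$. For every fixed $L\geq3$ and complex taps, we prove lower and upper bounds that are polylogarithmic in $M$. Their exponents do not match for $L\geq4$.

We also consider a receiver that relies on sparsity and does not require the selected channels to be coprime. Then boundedly many channels suffice for all complex taps. This removes the coprime pair from the two-rate sampling scheme of~\cite{mle}, at a cost that depends only on $L$.

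Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:prior} relates them to earlier work. The arrays that give the lower bounds are constructed in Section~\ref{sec:examples}, and the upper bounds are proved in Section~\ref{sec:proofs}.

We write $[M]=\{0,\dots,M-1\}$ and $\C^*=\C\setminus\{0\}$. We use positive powers in the transform, $X(z)=\sum_m x[m]z^m$, and identify a filter with its transform. An \emph{$L$-nomial} is a nonzero Laurent polynomial with at most $L$ terms, and $D(X)$ is the set of differences of the exponents of $X$, including $0$. Zeros always mean zeros in $\C^*$. The group of $g$th roots of unity is $\mu_g$, and $\mu_\infty=\bigcup_g\mu_g$.

\section{Channel Selection in Sparse MBD}
\label{sec:problem}

\subsection{Problem Statement}
The outputs are $y_n=s*x_n$ for $n=1,\dots,N$. In compressive MBD one observes only
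\begin{equation}
Y_n(e^{\mathrm jk\omega_0})=S(e^{\mathrm jk\omega_0})X_n(e^{\mathrm jk\omega_0}),\quad k\in\mathcal K_n .
\label{eq:meas}
\end{equation}
We use the assumptions of~\cite{mle}, with zero channels removed.
\begin{description}
\item[(A1)] \textbf{Sparsity:} each $X_n$ is an $L$-nomial with exponents in $[M]$.
\item[(A2)] \textbf{Source length:} $s$ has finite support.
\item[(A3)] \textbf{Coprimeness:} $X_1,\dots,X_N$ have no common zero.
\item[(A4)] \textbf{Excitation:} $S$ is nonzero at every sampled frequency.
\item[(A5)] \textbf{Universality:} no $|\mathcal K_n|$-nomial with exponents in $[2M-1]$ vanishes at $e^{\mathrm jk\omega_0}$ for all $k\in\mathcal K_n$.
\end{description}
The filters are \emph{identifiable} if every solution $(\hat s,\{\hat x_n\})$ that satisfies (A1)--(A4) and gives the same measurements~\eqref{eq:meas} has $\hat X_n=\alpha z^mX_n$, with $\alpha\ne0$ and $m$ independent of $n$.

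\begin{defn}[Selection Number]
For a field $F\subset\C$, let $h_F(L,M)$ be the least integer $h$ such that every array with taps in $F$ that satisfies (A1) and (A3) has at most $h$ channels that satisfy (A3) by themselves.
\end{defn}

The array size $N$ is unrestricted. Like the coprime pair in~\cite{mle}, the selected channels may depend on the filters.

\subsection{Coprimeness and Witnesses}
By B\'ezout's identity, a set $\mathcal R$ of channels is coprime if and only if
\begin{equation}
\sum_{n\in\mathcal R}E_nX_n=1
\label{eq:bezout}
\end{equation}
for some Laurent polynomials $E_n$. These are FIR equalizers, since $S=\sum_{n\in\mathcal R}E_nY_n$.

The number $h_F(L,M)$ is the largest size of a \emph{minimal} coprime family. In such a family, removing any $X_l$ leaves a common zero $\zeta_l$. Thus
\begin{equation}
X_n(\zeta_l)=0\quad\text{if and only if}\quad n\neq l .
\label{eq:witness}
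\end{equation}

\begin{defn}[Witnesses]
Points $\zeta_l\in\C^*$ are \emph{witnesses} for a family of filters, coprime or not, if \eqref{eq:witness} holds.
\end{defn}

Filters that have witnesses are linearly independent, so $h_F(L,M)\le M$. The filters
\begin{equation}
X_n(z)=\prod_{1\le l\le L,\ l\ne n}(z-l),\quad n=1,\dots,L,
\label{eq:dense}
\end{equation}
show that equality holds in the non-sparse case $L=M$.

At the other extreme, the zeros of a binomial form a coset of some $\mu_g$. By the Chinese remainder theorem, finitely many such cosets that meet pairwise have a common point. Hence $h_\C(2,M)\le2$, and the question begins at $L=3$.

\section{The Number of Channels to Keep}
\label{sec:results}

\subsection{Rational Taps}
Our main result is a Helly theorem that is uniform in both the degrees and the sizes of the coefficients.

\begin{theorem}[Taps in a Number Field]
\label{thm:rational}
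\leavevmode
\begin{enumerate}
\item There is a computable constant $C(L,\delta)$ such that
\[
h_F(L,M)\le C(L,\delta)
\]
for every $M$ and every number field $F$ of degree at most~$\delta$.
\item As $L\to\infty$, for every $M\ge2^L$,
\[
h_\Q(L,M)\ge L^{(1-o(1))\log_2L}.
\]
\end{enumerate}
\end{theorem}

Complex digital filters have taps in $\Q(\mathrm j)$ and correspond to $\delta=2$. The constant produced by our proof is very large.

\subsection{Real and Complex Taps}
The restriction on the field cannot be removed, but the growth in $M$ without it is slow.

\begin{theorem}[Unrestricted Taps]
\label{thm:complex}
Fix $L\geq3$ and let $M$ be sufficiently large.
\begin{enumerate}
\item There are constants $c_L,C_L>0$ such that
\begin{align*}
h_\C(L,M)&\ge c_L\Big(\frac{\log M}{\log\log M}\Big)^{\lfloor\log_2L\rfloor},\\
h_\C(L,M)&\le C_L(\log M)^{\lfloor L^2/2\rfloor}.
\end{align*}
For $L\ge7$ the lower bound also holds for $h_\R(L,M)$.
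\item Both $h_\R(3,M)$ and $h_\C(3,M)$ are $\Theta(\log M/\log\log M)$.
\end{enumerate}
\end{theorem}

In the arrays behind our lower bounds, every selection that is too small has a common zero on the unit circle. The selected receivers are then all blind to one frequency of the source. Rounding these arrays finely gives rational arrays in which every small selection nearly has a common zero. Theorem~\ref{thm:rational} therefore concerns exact coprimeness and supplies no noise margin.

The upper bounds in both theorems start from the following lemma, which is proved in Section~\ref{sec:proofs}.

\begin{lemma}
\label{lem:key}
There is a computable integer $B=B(L)$ with the following property. Any set of witnesses for a family of complex filters satisfying (A1) is covered by $B$ cosets of the form $\xi\mu_g$ with $g\le M$.
\end{lemma}

A large minimal family must therefore exploit roots of unity. Over $\C$, each prime factor of $g$ behaves like a separate variable, and there are $O(\log M/\log\log M)$ such primes. Over a number field, Galois conjugation makes all but boundedly many primes useless.

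The theorems have the following consequence for sampling.

\begin{cor}[Discarding Channels]
\label{cor:discard}
Suppose that (A1)--(A5) hold, the taps lie in $F$, and $\mathcal K_n=\mathcal K$ with $|\mathcal K|=2L^2$. There is a set $\mathcal R$ of at most $h_F(L,M)$ channels whose filters are identifiable from their own measurements, and whose outputs yield the source through FIR equalizers.
\end{cor}

\begin{proof}
Choose $\mathcal R$ coprime, and let $\hat X_n$, $n\in\mathcal R$, be another solution. We use the argument of~\cite{mle}. By (A4), the polynomial $X_n\hat X_l-X_l\hat X_n$ vanishes at the sampled frequencies. It has at most $2L^2$ terms, so it is zero by (A5). Hence
\begin{equation}
\hat X_n=HX_n,\quad n\in\mathcal R,
\label{eq:cross}
\end{equation}
for a rational function $H$. Applying \eqref{eq:bezout} to both solutions shows that $H$ and $1/H$ are Laurent polynomials. Thus $H=\alpha z^m$.
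\end{proof}

\subsection{Sparsity in Place of Coprimeness}
By \eqref{eq:cross}, an ambiguity of the sparse problem is a rational function that keeps the filters sparse. A common zero of the selected channels is harmless if dividing it out destroys sparsity. For this weaker requirement the field makes no difference.

\begin{theorem}[Sparse Ambiguities]
\label{thm:sparse}
There is a computable constant $C'(L)$ such that every array of complex filters satisfying (A1) has a set $\mathcal R$ of at most $C'(L)$ channels with the following property. If $H$ is a rational function and $HX_n$ satisfies (A1) for all $n\in\mathcal R$, then $HX_n$ satisfies (A1) for all $n$.
\end{theorem}

The filters \eqref{eq:dense}, with $H=(z+1)/(z-n)$, show that $C'(L)\ge L$. If the array is coprime, every $H$ in the theorem is a Laurent polynomial by \eqref{eq:bezout}. Up to scale and shift, the true filters are then the shortest sparse solution of the cross relations on $\mathcal R$.

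\begin{cor}[Two-Rate Sampling Without a Coprime Pair]
Suppose that complex filters satisfy (A1) and (A3), and let $|\mathcal K|=2L^2$. There is a set $\mathcal R$ of at most $C'(L)+2L^2$ channels such that, under (A2), (A4), and (A5), the filters are identifiable whenever
\begin{enumerate}
\item $\mathcal K_n=\mathcal K$ for $n\in\mathcal R$, and
\item $\mathcal K_n\subseteq\mathcal K$ and $|\mathcal K_n|=2L$ for $n\notin\mathcal R$.
\end{enumerate}
The total number of measurements is $2LN+O_L(1)$.
\end{cor}

\begin{proof}
Take the set from Theorem~\ref{thm:sparse}. For each $k\in\mathcal K$, add a channel that does not vanish at $e^{\mathrm jk\omega_0}$. Any other solution satisfies \eqref{eq:cross}. Hence every $HX_n$ satisfies (A1), and $H$ is a Laurent polynomial. The added channels give $S=\hat SH$ at all frequencies in $\mathcal K$. For $n\notin\mathcal R$, it follows that $\hat X_n-HX_n$ vanishes at the frequencies in $\mathcal K_n$. It has at most $2L$ terms, so it is zero. Since the $\hat X_n$ are coprime, $H$ is a monomial.
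\end{proof}

\section{Comparison With Prior Art}
\label{sec:prior}

\subsection{Results on Sparse MBD}
The closest work is~\cite{mle}, whose model we use. Both it and its sequel~\cite{unrolled} argue with pairs of channels, and our results describe what replaces a coprime pair when only (A3) is available. Works such as~\cite{wangchi,qu} count the random channels that a particular algorithm needs. Their guarantees are algorithmic and probabilistic, whereas ours are existence statements that hold for every array.

\subsection{Results on Sparse Polynomials}
Helly theorems for zero sets of polynomials of bounded degree follow from a dimension count~\cite{deza}. To our knowledge, no Helly theorem in terms of the number of terms was known.

Posner and Rumsey~\cite{posner} initiated the study of polynomials that divide many sparse polynomials. Schlickewei and Viola~\cite{sv} treated it by applying bounds for unit equations to generalized Vandermonde determinants, and we borrow that idea in the proof of Lemma~\ref{lem:key}. In their problem the common zeros are fixed. In ours, each filter misses a different point.

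The common zeros of sparse polynomials are computed in~\cite{fgs,als} by means of a theorem of Bombieri and Zannier. The constants there depend on the heights of the coefficients, while ours do not.

Our main external tool is the theorem of Evertse, Schlickewei, and Schmidt~\cite{ess}. The Galois arguments follow the tradition of Mann~\cite{mann} and Lang~\cite{lang}. Encoding Boolean variables by roots of unity of distinct prime orders is due to Plaisted~\cite{plaisted}. The construction in Section~\ref{ssec:general} is analogous to the large minimal unsatisfiable formulas of C.~Lee~\cite{clee}.

\subsection{Relation to Locally Decodable Codes}
Given witnesses, encode $u\in\C^N$ as $c[t]=\sum_lu_l\zeta_l^t$ for $t\in[2M]$. For every $t\in[M]$,
\[
\sum_m x_n[m]\,c[t+m]=u_n\zeta_n^tX_n(\zeta_n),
\]
so this code is locally decodable with $L$ queries. The argument of Katz and Trevisan~\cite{kt} then gives $N=O_L(M^{1-1/L})$. For $L\geq3$, all general bounds for such codes that we know of remain powers of $M$. The upper bounds in Theorem~\ref{thm:complex} use only the existence of witnesses. For these shift-invariant codes they replace a power of $M$ by a power of $\log M$.

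\section{Arrays That Need Many Channels}
\label{sec:examples}
This section proves all the lower bounds. Let $p_1,\dots,p_r$ be the first $r$ odd primes and let $P$ be their product. Put
\[
z_i=z^{P/p_i},\qquad \rho_i=e^{2\pi\mathrm j/p_i}.
\]
By the Chinese remainder theorem, $z\mapsto(z_1,\dots,z_r)$ is a bijection from $\mu_P$ to $\mu_{p_1}\times\dots\times\mu_{p_r}$. After a shift, each filter below has its exponents in $[M]$ provided that $M\ge LP$. Since $\log P=O(r\log r)$, for fixed $L$ we may take $r$ of order $\log M/\log\log M$.

\subsection{Three Real Taps}
Let $r\geq3$ and $X_0=z^P-1$, and define the real trinomials
\begin{align*}
X_i&=(z_iz_{i+1}-\rho_i\rho_{i+1})(z_iz_{i+1}-\bar\rho_i\bar\rho_{i+1}),\quad 1\le i<r,\\
X_r&=(z_rz_1-\rho_r\bar\rho_1)(z_rz_1-\bar\rho_r\rho_1).
\end{align*}
A common zero would lie in $\mu_P$ and satisfy $z_i=\rho_i^{\epsilon_i}$, with signs $\epsilon_i$ such that
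\[
\epsilon_1=\epsilon_2,\ \dots,\ \epsilon_{r-1}=\epsilon_r,\ \epsilon_r=-\epsilon_1.
\]
These $r$ equations are inconsistent, but any $r-1$ of them can be solved. So the array is coprime, and every coprime selection contains $X_1,\dots,X_r$. This gives $h_\R(3,M)\ge r$.

\subsection{General Sparsity}
\label{ssec:general}
A \emph{switch} for $z_i$ is a Laurent polynomial $\ell(z_i)$ that equals $0$ at $z_i=1$ and equals $1$ at $z_i=\rho_i$. We use one of
\[
\frac{z_i-1}{\rho_i-1},\qquad
\frac{z_i+z_i^{-1}-2}{\rho_i+\bar\rho_i-2},\qquad
1-\frac1{p_i}\sum_{t\in[p_i]}z_i^t,
\]
whose coefficients are complex, real, and rational, respectively.

Let $d=\lfloor\log_2L\rfloor$ and $k=\lfloor r/(2d)\rfloor$. Rename $2dk$ of the variables $z_i$ as $u_{a,i}$ and $v_{a,i}$, where $1\le a\le d$ and $1\le i\le k$. Put $U_{a,0}=0$, $U_{a,k}=1$, and $U_{a,i}=\ell(u_{a,i})$ for $0<i<k$. The array consists of the filters
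\begin{align*}
G_{a,i}&=U_{a,i}-U_{a,i-1}-\ell(v_{a,i}),\\
W_{\mathbf i}&=\prod_{a=1}^d(v_{a,i_a}-1),\quad \mathbf i\in\{1,\dots,k\}^d .
\end{align*}

If all $G_{a,i}$ vanish at a point, then $\sum_i\ell(v_{a,i})=1$ for each $a$. Hence for each $a$ some $v_{a,i}$ differs from $1$, and some $W_{\mathbf i}$ is nonzero. The array is therefore coprime.

Now fix $\mathbf i$. Choose $z\in\mu_P$ so that the variables $v_{a,i_a}$, and the variables $u_{a,i}$ with $i\ge i_a$, take their values $\rho$, while all other variables equal $1$. At this point every filter except $W_{\mathbf i}$ vanishes. Every coprime selection thus contains all $k^d$ filters $W_{\mathbf i}$.

Each $W_{\mathbf i}$ has at most $2^d\le L$ terms. Each $G_{a,i}$ has at most $4$ terms with complex switches and at most $7$ with real switches. Together with the trinomial array, this proves the lower bounds in Theorem~\ref{thm:complex}.

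With rational switches $G_{a,i}$ has at most $3p_r$ terms, so we may use all odd primes up to $L/3$. Then $k=L^{1-o(1)}$ and $LP\le L4^{L/3}\le2^L$ for large $L$. This proves part~2 of Theorem~\ref{thm:rational}.

\section{Proofs of the Upper Bounds}
\label{sec:proofs}
Below, \emph{bounded} means bounded by a computable function of $L$.

\subsection{Preliminaries}
The \emph{rank} of a subgroup of $\C^*$ is the largest number of multiplicatively independent elements in it. A vanishing sum is \emph{minimal} if no nonempty proper subsum vanishes. We use the following form of \cite[Theorem~1.1]{ess}.

\begin{lemma}[Evertse, Schlickewei, and Schmidt]
\label{lem:ess}
Let $\Gamma\subset\C^*$ have rank at most $r$, and let $a_0,\dots,a_k\in\C^*$. As $\sum_ia_iu_i=0$ ranges over the minimal vanishing sums with all $u_i\in\Gamma$, the vector $(u_1/u_0,\dots,u_k/u_0)$ takes at most $\exp\big((6k)^{3k}(kr+1)\big)$ values.
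\end{lemma}

Let $\zeta$ be a zero of an $L$-nomial $X$. Partition the terms of $X(\zeta)$ into minimal vanishing sums, and let $g$ be the greatest common divisor of the differences of exponents that lie in a common part. Each part has at least two terms, so $g\ge1$, and $g<M$ under (A1). The polynomial $X$ vanishes on all of $\zeta\mu_g$. We call every coset obtained in this way a \emph{zero coset} of $X$.

\begin{lemma}
\label{lem:cosets}
There is a computable integer $A(L,r)$ such that a group $\Gamma\supset\mu_\infty$ of rank at most $r$ contains at most $A(L,r)$ zero cosets of any $L$-nomial.
\end{lemma}

\begin{proof}
There are at most $L^L$ partitions. For each of them, Lemma~\ref{lem:ess} bounds the number of possible values of the powers $\zeta^{m-m'}$ with $m,m'$ in a common part. These powers determine $\zeta^g$, and hence the coset.
\end{proof}

The next lemma finds, in any large family, many filters that are assembled from pieces lying in one small space.

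\begin{lemma}
\label{lem:clusters}
Let $\gamma=L^{2L}$ and $t\ge2$. Every family of $L$-nomials whose size exceeds a computable function of $L$ and $t$ has a subfamily $\{X_n\}_{n\in I}$ with $|I|=t$, and a partition of the exponents of each member into \emph{clusters}, with the following properties.
\begin{enumerate}
\item There is a space $\mathcal V$ of Laurent polynomials, of dimension at most $\gamma$, such that the decomposition into clusters reads
\begin{equation}
X_n=\sum_{c=1}^Lz^{m_{n,c}}X_{n,c},\qquad X_{n,c}\in\mathcal V,
\label{eq:clusters}
\end{equation}
where some summands may be zero.
\item Let $\Delta\subset\mathbb Z$ be finite. Call $n$ \emph{good for} $\Delta$ if no two exponents in different clusters of $X_n$ differ by an element of $\Delta$. Then all but at most $|\Delta|$ indices in $I$ are good for~$\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $D(X_n)$ have at most $L^2$ elements. Either $t$ of them coincide, or there are many distinct ones and the sunflower lemma~\cite{er} applies. In both cases we obtain $I$ and a set $D$ with $D(X_n)\cap D(X_l)=D$ for all distinct $n,l\in I$.

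Join two exponents of $X_n$ when their difference lies in $D$, and let the clusters be the connected components. Part~1 holds with $\mathcal V$ spanned by the $z^m$ for which $m$ is a sum of $L$ elements of $D$. Differences between distinct clusters of $X_n$ lie in $D(X_n)\setminus D$. These sets are pairwise disjoint, which gives part~2.
\end{proof}

For a prime $p$, let $\nu_p$ be the $p$-adic valuation. Every $\eta\in\mu_\infty$ factors uniquely as $\prod_p\eta^{(p)}$, where $\eta^{(p)}$ has $p$-power order. We write $p^{\lambda_p(\eta)}$ for the order of $\eta^{(p)}$. Then $\eta\in\mu_g$ if and only if $\lambda_p(\eta)\le\nu_p(g)$ for all $p$.

\subsection{Proof of Lemma~\ref{lem:key}}
We first show that only boundedly many witnesses can be multiplicatively independent. A subfamily keeps its witnesses. By Lemma~\ref{lem:clusters}, it therefore suffices to reach a contradiction when the witnesses $\zeta_n$, $n\in I$, are independent and $t=|I|$ is large in terms of $L$.

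\emph{Choice of a filter:} Let $e_n$ be the linear functional on $\mathcal V$ given by evaluation at $\zeta_n$. Choose disjoint sets $J_1,\dots,J_L\subset I$ successively, so that $J_i$ indexes a basis of the span of the $e_n$ with $n\notin J_1\cup\dots\cup J_{i-1}$. Their union $J$ has at most $L\gamma$ elements, and
\begin{equation}
e_n\in\operatorname{span}\{e_b:b\in J_i\}\quad\text{for all $i$ and all }n\in I\setminus J.
\label{eq:span}
\end{equation}

Let $\Gamma$ be generated by $-1$ and the $\zeta_b$ with $b\in J$. Consider the ratios of two terms in a minimal vanishing sum of at most $L!$ elements of $\Gamma$. By Lemma~\ref{lem:ess} there are boundedly many such ratios. By independence, each is $\pm\prod_{b\in J}\zeta_b^{k_b}$ with unique integers $k_b$. Let $\Delta$ be the set of all these integers. Neither the bound on $|\Delta|$ nor the bound on $|J|$ depends on $t$. For large $t$ we can thus fix $n\in I\setminus J$ that is good for $\Delta$.

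\emph{The clusters vanish separately:} Let $T$ be the set of exponents of $X_n$, and let $\mathbf V=(\zeta_b^m)_{b\in J,\,m\in T}$. This matrix annihilates the coefficient vector of $X_n$, so its rank $r$ is less than $|T|\le L$. Let $J'\subset J$ index a basis of its rows. Since $|J'|<L$, some $J_i$ is disjoint from $J'$.

Fix $b\in J_i$ and a cluster $T_c\subset T$. Every minor of order $r+1$ on the rows $J'\cup\{b\}$ vanishes. Its expansion is
\[
\sum_\sigma\pm\prod_{a\in J'\cup\{b\}}\zeta_a^{\sigma(a)}=0,
\]
where $\sigma$ runs over the bijections from these rows to the chosen columns. Partition this sum into minimal vanishing sums. If $\sigma$ and $\sigma'$ lie in the same part, then $\sigma(b)-\sigma'(b)\in\Delta$, so $\sigma(b)$ and $\sigma'(b)$ lie in the same cluster. The terms with $\sigma(b)\in T_c$ therefore sum to zero.

Hence all these minors still vanish when the entries of row $b$ outside $T_c$ are replaced by zero. The truncated row thus lies in the span of the rows $J'$, and it annihilates the coefficient vector of $X_n$. In the notation of \eqref{eq:clusters}, this means $X_{n,c}(\zeta_b)=0$.

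This holds for all $b\in J_i$ and all $c$. By \eqref{eq:span}, $X_{n,c}(\zeta_n)=0$ for all $c$. So $X_n(\zeta_n)=0$, which contradicts \eqref{eq:witness}.

\emph{Covering by cosets:} It follows that any set of witnesses, together with $\mu_\infty$, generates a group whose rank is at most a bounded number $R$. All witnesses except $\zeta_1$ are zeros of $X_1$. By Lemma~\ref{lem:cosets} they lie in at most $A(L,R)$ zero cosets of $X_1$. We take $B=A(L,R)+1$, the last coset being $\zeta_1\mu_1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rational}, Part 1}
Let $X_1,\dots,X_N$ be a minimal coprime family with taps in $F$ and witnesses $\zeta_n$. We assume that $N$ is large in terms of $L$ and $\delta$, and construct a common zero. The witnesses are algebraic numbers. By Lemma~\ref{lem:key}, some coset $\Omega$ of $\mu_\infty$ contains at least $N/B>B$ of them.

\emph{Galois action on the cosets:} Replacing each $\zeta_n$ by any of its conjugates over $F$, independently for different $n$, preserves \eqref{eq:witness}. If $\Omega$ had more than $B$ conjugates over $F$, we could move $B+1$ witnesses into distinct cosets of $\mu_\infty$, contrary to Lemma~\ref{lem:key}. So $\Omega$ has at most $B$ conjugates.

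Let $A=A(L,1)$ and $e=\delta!\,B!\,A!$. For any $\sigma\in\operatorname{Gal}(\overline\Q/\Q)$, the power $\sigma^{\delta!}$ fixes $F$ pointwise, because $\sigma$ permutes the embeddings of $F$. Then $\sigma^{\delta!B!}$ maps $\Omega$ to itself. For each $l$, it permutes the at most $A$ zero cosets of $X_l$ in $\Omega$. Hence $\tau=\sigma^e$ maps each of these zero cosets to itself.

\emph{Choice of $\sigma$:} For each prime $p$, choose a primitive root $u_p$ modulo $p$ with $1<u_p\le p+1$. There is a $\sigma$ that acts by $\eta\mapsto\eta^{u_p}$ on the roots of unity of $p$-power order, for all $p$ at once. Put $w_p=\nu_p(u_p^e-1)$. Then $w_p=0$ for $p>e+1$, and $p^{w_p}\le(e+2)^e$ for the other primes.

The map $\eta\mapsto\tau(\eta)/\eta$ raises each $p$-part to a nonzero integer power, so it maps $\mu_\infty$ onto itself. For $\xi_0\in\Omega$, choose $\eta$ with $\tau(\eta)/\eta=\xi_0/\tau(\xi_0)$. Then $\xi=\xi_0\eta\in\Omega$ is fixed by $\tau$.

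If $\xi\eta\mu_g$, with $\eta\in\mu_\infty$, is a zero coset of some $X_l$, its invariance gives $\tau(\eta)/\eta\in\mu_g$. Equivalently,
\begin{equation}
\max\{\lambda_p(\eta)-w_p,0\}\le\nu_p(g)\quad\text{for all }p .
\label{eq:stable}
\end{equation}

\emph{A common zero:} Write the witnesses in $\Omega$ as $\xi\eta_n$. For each prime $p\le e+1$ in turn, we pass to a subset on which one of the following holds.
\begin{enumerate}
\item[(i)] The numbers $\lambda_p(\eta_n)$ are pairwise distinct.
\item[(ii)] They all equal one number $\lambda$, and for all $n,n'$ we have $\lambda_p(\eta_n/\eta_{n'})\le\max\{\lambda-w_p,0\}$.
\end{enumerate}
Among $t$ indices, at least $\sqrt t$ have distinct values of $\lambda_p$, or at least $\sqrt t$ share one value $\lambda$. The group $\mu_{p^\lambda}$ has at most $p^{w_p}$ cosets of its subgroup of order $p^{\max\{\lambda-w_p,0\}}$. Each step therefore keeps at least $\sqrt t/(e+2)^e$ indices. If $N$ exceeds a computable function of $L$ and $\delta$, at least $A+2$ indices survive all the steps.

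Define $\eta_*\in\mu_\infty$ as follows. For a prime in case (ii), let $\eta_*^{(p)}$ be the $p$-part of any surviving $\eta_n$. For every other prime, let $\eta_*^{(p)}=1$.

Let $X_l$ be any of the $N$ filters. It vanishes at $A+1$ or more surviving witnesses. Two of them, $\xi\eta$ and $\xi\eta'$, thus lie in one zero coset $\xi\eta\mu_g$. We check that $\lambda_p(\eta/\eta_*)\le\nu_p(g)$ for every $p$.
\begin{itemize}
\item For $p>e+1$ this is \eqref{eq:stable}, since $w_p=0$.
\item In case (i), $\lambda_p(\eta)\neq\lambda_p(\eta')$. Hence $\lambda_p(\eta)\le\lambda_p(\eta/\eta')\le\nu_p(g)$.
\item In case (ii), $\lambda_p(\eta/\eta_*)\le\max\{\lambda-w_p,0\}\le\nu_p(g)$ by \eqref{eq:stable}.
\end{itemize}
So $\xi\eta_*$ lies in this zero coset, and $X_l(\xi\eta_*)=0$. Since $l$ was arbitrary, the family is not coprime. \hfill$\square$

\subsection{Proof of the Upper Bounds in Theorem~\ref{thm:complex}}
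We need a lemma on the orders of the roots of unity at which a sparse polynomial vanishes. A pair $(p,i)$, with $p$ prime and $i\ge1$, \emph{marks} $\eta\in\mu_\infty$ if $\lambda_p(\eta)=i$.

\begin{lemma}
\label{lem:marks}
Let an $L$-nomial $X$ with $X(1)\ne0$ vanish on a finite set $Z\subset\mu_\infty$. There is a set of at most $L^2/2$ pairs that marks every element of $Z$.
\end{lemma}

\begin{proof}
We use induction on $L$. For $L=1$ the set $Z$ is empty.

Write $X=\sum_{m\in T}a_mz^m$ with $|T|\le L$, normalized by $X(1)=1$. If two distinct polynomials with exponents in $T$ vanish on a set and equal $1$ at $1$, some affine combination of them is an $(L-1)$-nomial with the same properties. We may therefore assume that $X$ is the only such polynomial for $Z$. By Cramer's rule, its coefficients then lie in a cyclotomic field $\Q(\mu_f)$. We take $f$ minimal.

For a prime $p$, put $k_p=\max\{\nu_p(f),1\}$ and
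\[
V_p=\{\nu_p(m-m'):m,m'\in T,\ m\ne m'\}.
\]
Each $b\in V_p$ makes the partition of $T$ modulo $p^{b+1}$ strictly finer than the partition modulo $p^b$. Hence $|V_p|\le L-1$.

\emph{Claim:} Suppose that $\eta\in\mu_\infty$, $X(\eta)=0$, and $\lambda_p(\eta)\notin k_p+V_p$. Then $T$ splits into classes $T'$ such that
\begin{equation}
\sum_{m\in T'}a_m\eta^m=0,\qquad \lambda_p(\eta^{m-m'})<k_p\ \ (m,m'\in T').
\label{eq:classes}
\end{equation}

To see this, let $b=\max\{\lambda_p(\eta)-k_p,0\}$. Consider the automorphisms of $\Q(\mu_\infty)$ that fix the roots of unity of order prime to $p$ and raise those of $p$-power order to a power congruent to $1$ modulo $p^{k_p}$. They fix $X$ and carry $\eta$ to every point of $\eta\mu_{p^b}$. So $X$ vanishes on this coset. By Fourier inversion, the first relation in \eqref{eq:classes} holds for each residue class of $T$ modulo $p^b$. For distinct $m,m'$ in a class we have $\nu_p(m-m')\ge\lambda_p(\eta)-k_p$, and equality is excluded by hypothesis. This gives the second relation.

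\emph{Case $f>1$:} Choose a prime $p$ dividing $f$. The field generated by all roots of unity with $\lambda_p<k_p$ meets $\Q(\mu_f)$ in $\Q(\mu_{f/p})$. By the minimality of $f$, some automorphism $\sigma$ fixes all these roots and has $X^\sigma\ne X$.

The pairs $(p,i)$ with $i\in k_p+V_p$ number at most $L-1$. Let $\eta\in Z$ be marked by none of them. Divide each sum in \eqref{eq:classes} by one of its powers of $\eta$ and apply $\sigma$. This shows that $X^\sigma(\eta)=0$. Since $X^\sigma(1)=1$, an affine combination of $X$ and $X^\sigma$ is an $(L-1)$-nomial that vanishes on all unmarked points and equals $1$ at $1$. By induction, $L-1+(L-1)^2/2\le L^2/2$ pairs suffice.

\emph{Case $f=1$:} Take all pairs $(p,i)$ with $p\le L$ and $i\in1+V_p$. There are at most $(L+1)(L-1)/2$ of them. Let $\eta\in\mu_\infty$ be a zero marked by none of them, and let $p$ be a prime with $i=\lambda_p(\eta)\ge1$. We show that $\eta'=\eta/\eta^{(p)}$ is also a zero.

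For $p\le L$ this follows from \eqref{eq:classes} with $k_p=1$. For $p>L$, reduce $X(\eta'y)$ modulo $y^{p^i}-1$. The remainder has coefficients in $\Q(\eta')$ and vanishes at $\eta^{(p)}$. It is therefore the product of $\sum_{t\in[p]}y^{tp^{i-1}}$, which is irreducible over that field, and a polynomial of degree less than $p^{i-1}$. Its number of terms is a multiple of $p$ and at most $L$, so it is zero. Setting $y=1$ gives $X(\eta')=0$.

The zero $\eta'$ is again unmarked. Removing the primes one at a time gives $X(1)=0$, a contradiction.
\end{proof}

Now consider $N$ complex filters that satisfy (A1) and have witnesses. By Lemma~\ref{lem:key}, some $N'\ge N/B$ witnesses lie in one coset $\xi\mu_P$ with $P\le M$. Keep the corresponding filters and replace each $X_n(z)$ by $X_n(\xi z)$. We may then assume that all witnesses lie in $\mu_P$ and that $N'\geq2$. It remains to bound $N'$.

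\emph{General $L$:} Let $q=\lfloor L^2/2\rfloor$ and $A=A(L,0)$. Apply Lemma~\ref{lem:marks} to $X_n(\zeta_nz)$. It gives a set $\mathcal Q_n$ of at most $q$ pairs that marks $\zeta/\zeta_n$ for every zero $\zeta\in\mu_P$ of $X_n$. Only pairs with $p^i\mid P$ are needed, and there are at most $\log_2M$ of those. So $\mathcal Q_n$ takes at most $(1+\log_2M)^q$ values.

Fix one value $\mathcal Q$. For $(p,i)\in\mathcal Q$, define the character
\[
\phi_{p,i}(\zeta)=\big(\zeta^{(p)}\big)^{p^{i-1}}
\]
of $\mu_P$. Suppose that $\mathcal Q_n=\mathcal Q$. By Lemma~\ref{lem:cosets}, the zeros of $X_n$ in $\mu_P$ are a union of at most $A$ cosets $\zeta\mu_g$ with $g\mid P$. In each coset, choose the representative $\zeta$ so that for every $p$ the number $\lambda_p(\zeta/\zeta_n)$ is either $0$ or larger than $\nu_p(g)$. This can be done separately for each $p$-part.

Some $(p,i)\in\mathcal Q$ marks $\zeta/\zeta_n$, and then $i>\nu_p(g)$. Hence $\phi_{p,i}-\phi_{p,i}(\zeta)$ vanishes on the coset but not at $\zeta_n$. Multiplying over the cosets gives a polynomial of degree at most $A$ in the characters $\phi_{p,i}$. It is nonzero at $\zeta_n$ and zero at every other witness.

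The functions obtained for different $n$ are linearly independent, and they lie in a space of dimension at most $(A+1)^q$. Summing over $\mathcal Q$ gives
\[
N\le B(A+1)^q(1+\log_2M)^q .
\]

\emph{Three taps:} Let $g_n$ be the greatest common divisor of $D(X_n)$. Whether $X_n(z)$ vanishes depends only on $z^{g_n}$. A zero of $a_0+a_1z^m+a_2z^{m'}$ on the unit circle satisfies $|a_0+a_1z^m|=|a_2|$. When the coefficients are nonzero, this leaves at most two values of $z^m$, and each determines $z^{m'}$. So $z^{g_n}$ takes at most two values at such zeros, and only one for a binomial. The map $\zeta\mapsto\zeta^{g_n}$ therefore splits the witnesses into at most three classes, one of which is $\{\zeta_n\}$.

For each prime $p\mid P$, the maps $\zeta\mapsto(\zeta^{(p)})^{p^i}$, $i\ge0$, define a chain of partitions of the witnesses. Take the finest one that has at most three classes, and let $\mathcal F_p$ be the space of functions constant on its classes. The partition defined by $(\zeta^{(p)})^{g_n}$ belongs to the chain and has at most three classes. The indicators of its classes thus lie in $\mathcal F_p$.

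As $p$ varies, these partitions separate the classes of $\zeta^{g_n}$. If one of them isolates $\zeta_n$, the indicator of $\zeta_n$ lies in some $\mathcal F_p$. Otherwise there are three classes, and each of the other two is a class of one of these partitions. The indicator of $\zeta_n$ is then $1$ minus their two indicators. In both cases it lies in $\sum_p\mathcal F_p$.

Hence $N'$ is at most three times the number of primes dividing $P$, which is $O(\log M/\log\log M)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sparse}}
Let $\mathcal H_n$ be the set of rational functions $H$ for which $HX_n$ is an $L$-nomial. Choose a minimal subfamily whose sets $\mathcal H_n$ have the same intersection as those of the whole array. It suffices to bound its size. Indeed, we can then add a channel with the earliest tap of the array and a channel with the latest. If $HX_n$ has its exponents in $[M]$ for these two, the same holds for every $n$.

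Suppose that the subfamily is large. By minimality, for each member $n$ there is an $H_n\notin\mathcal H_n$ that lies in $\mathcal H_l$ for every other member $l$. Set one member aside, call it $X_0$, and apply Lemma~\ref{lem:clusters} to the others. We must bound $t=|I|$.

For $l\in I$, let $\mathbf X_l=(X_{l,1},\dots,X_{l,L})\in\mathcal V^L$. For $n\in I$, let $\mathcal W_n$ be the set of $(Z_1,\dots,Z_L)\in\mathcal V^L$ such that the $H_nZ_c$ are Laurent polynomials with at most $L$ terms in total. Since $H_n\ne0$ and $H_n\notin\mathcal H_n$, we have $\mathbf X_n\notin\mathcal W_n$.

\emph{Most $\mathbf X_l$ lie in $\mathcal W_n$:} The function $G=H_nX_0$ is an $L$-nomial. Let $\Delta$ be the set of sums of $2L$ elements of $D(G)\cup D(X_0)$, so that $|\Delta|\le\beta:=(2L^2)^{2L}$. Let $l\ne n$ be good for $\Delta$, and put $\hat X=H_nX_l$. Then
\[
GX_l-X_0\hat X=0 .
\]
Expanding only $X_l$ and $\hat X$ writes the left side as a sum of at most $2L$ pieces, each a monomial multiple of $G$ or $X_0$. Join two pieces if they share an exponent. Each connected component sums to zero.

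If the pieces belonging to exponents $m$ and $m'$ of $X_l$ are connected, following a path between them shows that $m-m'\in\Delta$. So each component involves at most one cluster of $X_l$. Adding the components that involve cluster $c$ gives
\[
z^{m_{l,c}}X_{l,c}\,G=X_0\hat X_c,
\]
where the $\hat X_c$ consist of disjoint sets of terms of $\hat X$. Thus $\mathbf X_l\in\mathcal W_n$. This holds for all but at most $\beta+1$ indices $l\in I$.

\emph{$\mathcal W_n$ is a union of few subspaces:} Consider the $Z\in\mathcal V$ for which $H_nZ$ is an $L$-nomial, and choose among them a basis of their span. The exponents of every such $H_nZ$ occur among those for the basis elements. They therefore lie in one set of size at most $L\gamma$. Prescribing which of these exponents are allowed in each $H_nZ_c$, at most $L$ in total, defines a linear subspace of $\mathcal V^L$. Hence $\mathcal W_n$ is a union of at most $b=2^{L^2\gamma}$ subspaces.

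For each of them take a linear form that vanishes on it but not at $\mathbf X_n$, and let $\Phi_n$ be the product of these forms. It is a polynomial of degree at most $b$ in at most $L\gamma$ variables. The matrix $(\Phi_n(\mathbf X_l))_{n,l\in I}$ thus has rank at most $(b+1)^{L\gamma}$. It has a nonzero diagonal and at most $\beta+1$ nonzero entries in each row. The supports of a row basis must cover all columns, so
\[
t\le(\beta+1)(b+1)^{L\gamma}.
\]
By Lemma~\ref{lem:clusters}, the minimal subfamily has bounded size. \hfill$\square$

\section{Conclusions}
We bounded the number of channels needed to preserve the coprimeness of a sparse array. For taps in a fixed number field it is bounded in terms of the sparsity alone. For real or complex taps with $L\geq3$ it grows with the filter length, but only polylogarithmically, and for three taps we found its exact order. Sparse ambiguities are always determined by boundedly many channels. We have not determined the exponent of $\log M$ for complex taps and $L\geq4$, which lies between $\lfloor\log_2L\rfloor$ and $\lfloor L^2/2\rfloor$, or the true growth in $L$ of the constant in Theorem~\ref{thm:rational}.

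\end{document}
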